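# The All-Compliers LATE under Partial Monotonicity

Claude

*Autonomous unpublished manuscript*

**Contents**

- A. PM without VM, with any number of instruments
- B. When the Big LATE is point identified
- C. Bounds from the first stage and reduced form
- D. Bounds from the full distribution
- E. Examples
- F. Proofs

## A PM without VM, with any number of instruments

Suppose that $J$ instruments for a binary treatment satisfy the partial monotonicity (PM) assumption of Mogstad et al. (2021). Switching one instrument then moves all units in the same direction, but that direction may flip with the values of the other instruments. Call a unit a *complier* if its treatment responds to the instruments in any way. The average effect among all compliers is the Big LATE, or BLATE.

Goff (2024) shows that the BLATE is identified on a rectangular support when there are no flips, which is vector monotonicity (VM). Goff (2019, Section A) examines flips with two binary instruments. Either the monotonicity assumption of Imbens and Angrist (1994), IAM, holds, or we are in his Case 1, which has "odd compliers" treated only at $(0,1)$ and $(1,0)$. In Case 1 the conditional means of the outcome leave the BLATE unrestricted.

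We ask how much flips cost in general. How many compliers can there be beyond those revealed by the largest first-stage contrast, and what do the data still say about the BLATE? The answers come from reading the propensity score as a landscape.

- The BLATE is point identified if the landscape has one peak and one pit. For propensity scores in $(0,1)$, it is generically not identified otherwise (Theorem 1).
- The share of compliers lies between the range of the propensity score and the least total climb needed to connect all of its points. These two quantities, which can differ by a factor of $2^{J-1}$, also give explicit bounds on the BLATE. Under a checkable condition, the bounds are sharp given the conditional means that they use (Theorems 2 and 3).
- Given the full distribution of a discrete outcome, the sharp bounds on the BLATE solve a linear program of polynomial size. The same problem for the units that respond to a given *pair* of instruments is NP-hard (Theorems 4 and 5).

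The closest general results take a list of compliance groups as their input. Navjeevan et al. (2023) and Goff (2025) characterize point identification by linear conditions over that list. Bai et al. (2026) and Semenova et al. (2026) characterize bounds by programs with variables for every group. Under PM with binary instruments there can be more than $2^{2^{J-1}}$ groups, and our results avoid enumerating them. Other work studies different targets: Mogstad et al. (2024) bound policy effects under PM, and van 't Hoff et al. (2023) identify the effect among units moved between two given instrument values.

Let $Z_i$ have finite support $\mathcal Z$, with $N$ points. Two points are *neighbors* if they differ in exactly one component. Write $P(z)=E[D_i|Z_i=z]$ and $R(z)=E[Y_i|Z_i=z]$. The next two assumptions are maintained throughout.

**Assumption 1 (valid and relevant instruments).** *$Y_i=Y_i(D_i)$, $D_i=D_i(Z_i)$, $E|Y_i|<\infty$, and $(Y_i(0),Y_i(1),D_i(\cdot))\perp Z_i$. The graph of neighbors on $\mathcal Z$ is connected, and $P$ is not constant.*

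**Assumption 2 (partial monotonicity).** *For any neighbors $w,z$, either $D_i(w)\le D_i(z)$ almost surely or $D_i(w)\ge D_i(z)$ almost surely.*

An *arc* is an ordered pair $(w,z)$ of neighbors with $P(w)\le P(z)$, so a tie produces two arcs. Call $f:\mathcal Z\to\mathbb R$ *monotone* if $f(w)\le f(z)$ on every arc. We identify a unit's compliance group with the set $G_i=\{z:D_i(z)=1\}$. Then PM says exactly that $G_i\in\mathcal G$ almost surely, where $\mathcal G$ is the collection of sets $g$ whose indicator $1_g$ is monotone. The complier groups are $\mathcal G^c=\mathcal G\setminus\{\emptyset,\mathcal Z\}$.

With $p_g=\Pr(G_i=g)$ and $\Delta_g=E[Y_i(1)-Y_i(0)|G_i=g]$, independence gives

$$P=p_{a.t.}+\sum_{g\in\mathcal G^c}p_g1_g,\qquad R=\text{constant}+\sum_{g\in\mathcal G^c}p_g\Delta_g1_g.\tag{1}$$

Here $p_{a.t.}$ and $p_{n.t.}$ denote the shares of always-takers and never-takers. The complier share is $p_c=\sum_{g\in\mathcal G^c}p_g$, and $BLATE=\sum_{g\in\mathcal G^c}p_g\Delta_g/p_c$.

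## B When the Big LATE is point identified

We treat the BLATE together with the set LATEs of Goff (2024). For $\mathcal J\subseteq\{1,\dots,J\}$, a *$\mathcal J$-face* $F$ consists of all points of $\mathcal Z$ that share given values of the instruments outside $\mathcal J$. Let $\pi_F=\Pr(Z_i\in F)$. Define $SLATE_{\mathcal J}$ as the average effect among units for whom $D_i(\cdot)$ is not constant on the $\mathcal J$-face containing $Z_i$. This agrees with Goff's definition under VM, and it is the BLATE when $\mathcal J$ contains every instrument.

Write $w\preceq z$ if $w=z$ or a directed path of arcs leads from $w$ to $z$.

**Theorem 1 (point identification).** *Suppose $P$ is not constant on some $\mathcal J$-face.*

*(a) If every $\mathcal J$-face $F$ contains points $l_F,u_F$ with $l_F\preceq z\preceq u_F$ for all $z\in F$, then*

$$SLATE_{\mathcal J}=\frac{\sum_F\pi_F\{R(u_F)-R(l_F)\}}{\sum_F\pi_F\{P(u_F)-P(l_F)\}}.$$

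*(b) Suppose that this condition fails and $0<P<1$. Fix the distribution of $Z_i$, and let potential outcomes take values in a finite set $\mathcal Y$ with at least two elements. The observable distributions that the model can generate with propensity score $P$ form a polytope. $SLATE_{\mathcal J}$ is not point identified at any distribution in its relative interior.*

*Proof.* See Section F. □

A *peak* is a connected set on which $P$ is constant and whose outside neighbors all have strictly lower $P$. A *pit* is a peak of $-P$. Peaks and pits are the maximal and minimal equivalence classes of $\preceq$. For the BLATE, the condition in (a) therefore says that $P$ has one peak and one pit.

With binary instruments, say that a two-instrument face is *in Case 1* if both points on one diagonal have higher $P$ than both points on the other. This is the first-stage pattern that admits odd compliers. In the absence of ties, identification can fail only if this pattern appears somewhere:

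**Corollary to Theorem 1.** *Let $\mathcal Z=\{0,1\}^J$, with no ties in $P$ between neighbors. If no two-instrument face is in Case 1, then $SLATE_{\mathcal J}$ is identified for every nonempty $\mathcal J$.*

*Proof.* See Section F. □

The combinatorial fact behind the corollary is known from the study of unimodal functions on the cube (Hammer et al. 1988; Williamson Hoke 1988) and of fitness landscapes (Poelwijk et al. 2011).

## C Bounds from the first stage and reduced form

Under IAM the complier share is $\operatorname{osc}(P)$, where $\operatorname{osc}(f)=\max f-\min f$. Under PM this is only a lower bound, since a unit may take treatment at a lesser peak and refuse it at the highest one.

To obtain an upper bound, say that an arc $(w,z)$ *moves* $g$ if $w\notin g$ and $z\in g$. A set $T$ of arcs is a *join* if every complier group is moved by some arc of $T$. Equivalently, one can walk from any point of $\mathcal Z$ to any other while going uphill only along arcs of $T$. For monotone $f$, let

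$$\nabla f(T)=\sum_{(w,z)\in T}\{f(z)-f(w)\},\qquad \kappa(f)=\min_{T\text{ a join}}\nabla f(T).$$

In graph theory such a $T$ is called a directed join. The minimum can be computed in time polynomial in $N$ (Frank 1981).

A *decomposition* of $f$ is a vector $\mu\ge0$ indexed by $\mathcal G^c$ such that $f-\sum_g\mu_g1_g$ is constant. Its mass is $|\mu|=\sum_g\mu_g$.

**Lemma 1.** *For monotone $f$, the set of masses of its decompositions is $[\operatorname{osc}(f),\kappa(f)]$.*

*Proof.* See Section F. □

The upper end is the delicate one. A join may count some groups several times, so one might expect $\kappa$ to overshoot. The min–max theorem of Lucchesi and Younger (1978) implies that it does not.

We must also leave room for always-takers and never-takers. Let $k^+(t)$ and $k^-(t)$ count the connected components of $\{P>t\}$ and $\{P<t\}$, and set

$$\Pi^{\pm}=\int_{\min P}^{\max P}\{k^{\pm}(t)-1\}\,dt.$$

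In topographic terms, $\Pi^+$ is the total prominence of all peaks other than the highest. $\Pi^-$ is the analogous quantity for pits.

**Assumption 3 (limited prominence).** *$\Pi^+\le1-\max P$ and $\Pi^-\le\min P$.*

This condition involves only the first stage. It is automatic with one peak and one pit, and it holds for a landscape of any shape once its variation around an interior level is scaled down far enough.

**Theorem 2 (group shares).** *Given $P$:*

*(a) The identified set for $p_{n.t.}$ is $[\max\{0,1-\max P-\Pi^+\},\,1-\max P]$. The identified set for $p_{a.t.}$ is $[\max\{0,\min P-\Pi^-\},\,\min P]$.*

*(b) The complier share satisfies $\operatorname{osc}(P)\le p_c\le\kappa(P)$. Under Assumption 3, this interval is its identified set.*

*Proof.* See Section F. □

The number $\kappa(P)$ also measures how well an IV estimand can represent all compliers at once. Consider $\rho_h=\operatorname{Cov}(Y_i,h(Z_i))/\operatorname{Cov}(D_i,h(Z_i))$, for any $h$ that makes the denominator nonzero. As in Goff (2019, Section C.5), $\rho_h=\sum_{g\in\mathcal G^c}p_g\,\omega_g(h)\,\Delta_g$, where $\omega_g(h)=\operatorname{Cov}(1_g(Z_i),h(Z_i))/\operatorname{Cov}(D_i,h(Z_i))$.

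**Corollary to Theorem 2.** *With or without Assumption 3,*

$$\max_h\min_{g\in\mathcal G^c}\omega_g(h)=1/\kappa(P).$$

*The maximum is attained by $\rho_h=\nabla R(T)/\nabla P(T)$, for any join $T$ that attains $\kappa(P)$.*

*Proof.* See Section F. □

Thus the best guarantee comes from an unweighted sum of single-instrument contrasts. We can now bound the BLATE itself.

**Theorem 3 (bounds on the BLATE).** *Suppose that $L\le\Delta_g\le U$ for all complier groups present, where $L<U$. Then $f^+=R-LP$ and $f^-=UP-R$ are monotone, and*

$$\frac{U\operatorname{osc}(f^+)+L\,\kappa(f^-)}{\operatorname{osc}(f^+)+\kappa(f^-)}\ \le\ BLATE\ \le\ \frac{U\,\kappa(f^+)+L\operatorname{osc}(f^-)}{\kappa(f^+)+\operatorname{osc}(f^-)}.\tag{2}$$

*Under Assumption 3, every value in (2) is the BLATE of a population that satisfies Assumptions 1 and 2, has all effects in $[L,U]$, and generates the same $P$ and $R$.*

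*Proof.* See Section F. □

**Discussion:** Sharpness here is relative to $P$ and $R$, which is the information used by Wald ratios, by 2SLS and by every $\rho_h$. The distribution of the outcome can narrow the bounds. If Assumption 3 fails, they remain valid but need not be sharp. The next section needs neither Assumption 3 nor bounds on effects.

## D Bounds from the full distribution

Vytlacil (2002) shows that IAM is equivalent to a threshold-crossing model with a scalar unobservable, which is not true of PM. For the purpose of bounding the BLATE, however, it is enough to mix $2N$ such models, with thresholds that depend on the potential outcomes. The construction uses the disjunctive method of Balas (1979). As in Kolesár et al. (2026), it tracks the outcomes jointly with treatment at only one instrument value at a time.

Fix a reference point $z^\circ\in\mathcal Z$. For each *class* $\sigma=(s,d)\in\mathcal Z\times\{0,1\}$, consider finite measures $m_\sigma$ and $(q_{\sigma,z})_{z\in\mathcal Z}$ on pairs $(y_0,y_1)\in\mathbb R^2$, subject to the following constraints:

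1. $0\le q_{\sigma,w}\le q_{\sigma,z}\le m_\sigma$ for every arc $(w,z)$.
2. If $s\ne z^\circ$, then $q_{\sigma,z^\circ}=d\,m_\sigma$ and $q_{\sigma,s}=(1-d)\,m_\sigma$. If $s=z^\circ$, then $q_{\sigma,z}=d\,m_\sigma$ for all $z$.
3. For all $z$ and all Borel sets $B$,

$$\sum_\sigma q_{\sigma,z}(\mathbb R\times B)=\Pr(Y_i\in B,D_i=1|Z_i=z),$$

$$\sum_\sigma(m_\sigma-q_{\sigma,z})(B\times\mathbb R)=\Pr(Y_i\in B,D_i=0|Z_i=z).$$

Let $m^c$ be the sum of $m_\sigma$ over the classes with $s\ne z^\circ$.

**Theorem 4 (the identified set).** *Given the distribution of $(Y_i,D_i,Z_i)$, the identified set for the measure $\Pr((Y_i(0),Y_i(1))\in\cdot\,,\ G_i\in\mathcal G^c)$ consists of the $m^c$ arising from solutions of constraints 1–3. The identified set for the BLATE consists of the corresponding values of*

$$\frac{\int(y_1-y_0)\,dm^c}{m^c(\mathbb R^2)}.$$

*If outcomes take $M$ values, this set is an interval whose endpoints solve linear programs with $O(N^2M^2)$ variables and $O(N^3M^2)$ constraints.*

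*Proof.* See Section F. □

For instance, with six binary instruments and a binary outcome, constraints 1–3 involve 33,280 variables. There can be more than four billion compliance groups.

A single-instrument SLATE is always identified by Theorem 1, and the SLATE for all instruments is tractable by Theorem 4. Tractability does not extend to the cases in between.

**Theorem 5 (hardness for a pair of instruments).** *It is NP-hard to compute the upper endpoint of the identified set for $SLATE_{\{1,2\}}$ from the full table of probabilities of $(Y_i,D_i,Z_i)$. This is so even if the outcome is binary, the instruments are independent fair coins, and the BLATE is point identified.*

*Proof.* See Section F. □

Related hardness results for worst-case expectations with fixed marginals appear in Agrawal et al. (2012). The additional step here is to encode an arbitrary graph in a propensity score with only polynomially many support points.

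## E Examples

### E.1 Identification with neither VM nor IAM

Let $J=3$. When $z_3=0$, let $P$ equal $0.2,\,0.3,\,0.4,\,0.5$ at $(z_1,z_2)=(0,0),(0,1),(1,1),(1,0)$ respectively, and add $0.05$ when $z_3=1$. VM fails because the direction of $Z_2$ flips. IAM can fail as well, since the non-nested groups $\{z_1=1\}$ and $\{z_3=1\}$ can coexist. Yet $P$ has one peak and one pit, so the BLATE is the Wald ratio between $(1,0,1)$ and $(0,0,0)$.

### E.2 Case 1 with two binary instruments

Let $(0,1)$ and $(1,0)$ be the peaks. A set of arcs is a join exactly when it touches all four points, so

$$\kappa(f)=f(0,1)+f(1,0)-f(0,0)-f(1,1).$$

A minimal join counts the odd compliers twice and every other complier once.

Suppose that $P$ is $0.6$ at the peaks and $0.4$ at the pits, and that effects lie in $[-1,1]$. Assumption 3 holds, and the complier share can be anything from $0.2$ to $0.4$. If every Wald ratio equals $1/4$, Theorem 3 gives the interval $[-1/11,\,7/13]$ for the BLATE.

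### E.3 When all Wald ratios agree

More generally, suppose $R=\beta P+\text{constant}$ with $L<\beta<U$, so that every IV estimand equals $\beta$. With $r=\kappa(P)/\operatorname{osc}(P)$, the bounds (2) become

$$\frac1r\cdot\frac{\beta-L}{U-\beta}\ \le\ \frac{BLATE-L}{U-BLATE}\ \le\ r\cdot\frac{\beta-L}{U-\beta}.$$

On $\{0,1\}^J$, the largest possible $r$ is $2^{J-1}$. For the upper bound, recall that every cut of the cube contains at least $J$ of its $J2^{J-1}$ edges. Summing $|P(z)-P(w)|$ over edges therefore gives $J|\mu|\le J2^{J-1}\operatorname{osc}(P)$ for any decomposition $\mu$ of $P$.

For equality, let $P(z)=(1-\delta)/2+\delta\cdot1(\sum_jz_j\text{ is odd})$, with $0<\delta\le1/(2^J-1)$. Every set of odd points is a group, and the singletons give a decomposition of mass $2^{J-1}\delta$. Assumption 3 holds because $\Pi^\pm=(2^{J-1}-1)\delta$.

With five instruments and effects in $[-1,1]$, every IV estimand can thus equal $15/17$ while the BLATE is zero. The full distribution need not help. Let a share $(1+\beta)/2$ of units have $(Y_i(0),Y_i(1))=(0,1)$ and the rest have $(1,0)$, with propensity score $P$ in both strata. By Theorem 2, each stratum's complier share can be varied over $[\operatorname{osc}(P),\kappa(P)]$ without changing any observable.

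## F Proofs

### F.1 Proof of Theorem 1

Let $c_F(g)=1(g\cap F\ne\emptyset)-1(F\subseteq g)$, which indicates that $1_g$ is not constant on $F$. Let $c(g)=\sum_F\pi_Fc_F(g)$. By independence,

$$SLATE_{\mathcal J}=E[(Y_i(1)-Y_i(0))\,c(G_i)]\,/\,E[c(G_i)].\tag{3}$$

The denominator is positive because $P$ varies on some face.

(a) For every $g\in\mathcal G$, monotonicity gives $c_F(g)=1_g(u_F)-1_g(l_F)$. Substitute this in (3) and use (1).

(b) Let $\mathcal Q$ be the polytope of laws of $(G_i,Y_i(0),Y_i(1))$ on $\mathcal G\times\mathcal Y^2$ with propensity score $P$. The observable distributions form a linear image of $\mathcal Q$.

We first show that $\mathcal Q$ contains a strictly positive law. Let $\bar g$ be the average of $1_g$ over $\mathcal G$. It takes equal values at tied neighbors, so for small $\epsilon>0$ the function $f=(P-\epsilon\bar g)/(1-\epsilon)$ is monotone with values in $(0,1)$. With probability $\epsilon$ draw a uniformly random group, and otherwise take the group $\{f\ge V\}$ with $V$ uniform on $(0,1)$. Attaching independent uniform outcomes gives the required law.

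It follows that the relative interior of $\mathcal Q$ consists of its strictly positive elements. A linear map sends the relative interior of a convex set onto that of its image (Rockafellar 1970, Theorem 6.6). The data are therefore generated by some strictly positive $\nu\in\mathcal Q$.

Suppose a face $F$ has no greatest element. Choose incomparable points $z,z'$ that are maximal within $F$, and define the groups $A=\{x:z\preceq x\}$ and $B=\{x:z'\preceq x\}$. Then $c_F(A)=c_F(B)=1$. Maximality gives $A\cap B\cap F=\emptyset$, so $c_F(A\cap B)=0$.

If instead $F$ has no least element, choose incomparable minimal points $z,z'$, and take $A=\{x:x\not\preceq z\}$ and $B=\{x:x\not\preceq z'\}$. Again $c_F(A)=c_F(B)=1$, and now $c_F(A\cup B)=0$.

For every face $F'$, the function $1(g\cap F'\ne\emptyset)$ is submodular in $g$ and $1(F'\subseteq g)$ is supermodular. Hence $c_{F'}$ is submodular, and in both cases

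$$\eta:=c(A)+c(B)-c(A\cup B)-c(A\cap B)\ge\pi_F>0.$$

Choose $(y_0,y_1)\in\mathcal Y^2$ such that $y_1-y_0$ differs from the value of (3) under $\nu$. Among units with these outcomes, move a small mass $\epsilon$ from $A\cup B$ to $A$, and the same mass from $A\cap B$ to $B$. The observable distribution is unchanged, since $1_A+1_B=1_{A\cup B}+1_{A\cap B}$. The denominator of (3) changes by $\epsilon\eta$ and the numerator by $\epsilon\eta(y_1-y_0)$, so the ratio changes. □

### F.2 Proof of the Corollary to Theorem 1

Fix a face $F$ and use only arcs within it. From every point some local maximum of $P$ on $F$ can be reached. Suppose there are two local maxima. Then some point reaches more than one: otherwise the two ends of each arc would reach the same one, and $F$ is connected.

Among such points, take $z$ with the highest $P$. Each of its higher neighbors reaches exactly one local maximum, so two of them, $a$ and $b$, reach different ones. Let $w$ be the fourth corner of the square containing $z,a,b$. If $P(w)>P(a)$, the higher of $w$ and $b$ can be reached from both $a$ and $b$, a contradiction. Hence $P(w)<P(a)$, and likewise $P(w)<P(b)$. The square is then in Case 1, contrary to assumption.

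So $F$ has a single local maximum, which every point of $F$ reaches. Apply the same argument to $-P$, and then use Theorem 1(a). □

### F.3 Proof of Lemma 1

Let $\mu$ be a decomposition of $f$. For any $w,z$ we have $f(z)-f(w)=\sum_g\mu_g\{1_g(z)-1_g(w)\}\le|\mu|$, so $|\mu|\ge\operatorname{osc}(f)$. Equality holds for the *level-set decomposition*

$$f=\min f+\int_{\min f}^{\max f}1_{\{f>t\}}\,dt.\tag{4}$$

For any join $T$ we have $\nabla f(T)=\sum_g\mu_g\nabla1_g(T)\ge|\mu|$, so $|\mu|\le\kappa(f)$.

To attain $\kappa(f)$, we use the weighted form of the Lucchesi–Younger theorem (Schrijver 2003, Chapter 55). A *directed cut* is the set of arcs entering a nonempty proper set of vertices that no arc leaves. The theorem states:

> In a weakly connected directed graph with arc weights $\ell\ge0$, the minimum weight of a set of arcs meeting every directed cut equals the maximum of $\sum_C\mu_C$ over weights $\mu_C\ge0$ on directed cuts that satisfy $\sum_{C\ni e}\mu_C\le\ell(e)$ for each arc $e$.

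In our graph, the directed cuts are exactly the sets of arcs that move some given $g\in\mathcal G^c$. Take $\ell(w,z)=f(z)-f(w)$ and let $\mu$ be a maximizer, so that $|\mu|=\kappa(f)$. The constraints say that the remainder $f'=f-\sum_g\mu_g1_g$ is monotone. If $f'$ were not constant, adding its level-set decomposition to $\mu$ would give a feasible vector of larger mass. So $f'$ is constant, and $\mu$ is a decomposition of $f$.

Convex combinations give the intermediate masses. □

### F.4 Proof of Theorem 2

For a decomposition $\mu$ of $P$, let $a(\mu)$ be the constant $P-\sum_g\mu_g1_g$, and let $n(\mu)=1-a(\mu)-|\mu|$. By (1), the group distributions consistent with $P$ correspond exactly to the decompositions with $a(\mu)\ge0$ and $n(\mu)\ge0$. These two numbers are then $p_{a.t.}$ and $p_{n.t.}$.

We claim that every decomposition of $P$, whatever the signs of $a(\mu)$ and $n(\mu)$, satisfies

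$$n(\mu)\ge1-\max P-\Pi^+,\qquad a(\mu)\ge\min P-\Pi^-.\tag{5}$$

The argument adapts the spanning-tree bound of Hunter (1976). Scan the arcs $(w,z)$ in decreasing order of $P(w)$, and keep each one that creates no undirected cycle. This yields a spanning tree $S$. An arc lies inside $\{P>t\}$ exactly when $P(w)>t$, so the restriction of $S$ to $\{P>t\}$ has $k^+(t)$ components. Define the linear functional

$$\Lambda(f)=\sum_{z\in\mathcal Z}f(z)-\sum_{(w,z)\in S}f(w).$$

An arc $(w,z)$ lies inside a group $g$ exactly when $w\in g$. Hence $\Lambda(1_g)$ is the number of components of the forest obtained by restricting $S$ to $g$. It is at least one for nonempty $g$, and equals one for $g=\mathcal Z$. Applying $\Lambda$ to $\mu$ and to (4) gives

$$a(\mu)+|\mu|\le\Lambda(P)=\min P+\int_{\min P}^{\max P}k^+(t)\,dt=\max P+\Pi^+.$$

This is the first inequality in (5). Replacing $P$ by $1-P$ and each group by its complement exchanges $a$ with $n$ and $\Pi^+$ with $\Pi^-$, which gives the second.

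(a) The bounds on $p_{n.t.}$ are valid by (5) and because $0\le p_{n.t.}\le1-P(z)$ for all $z$. The level-set decomposition has $a=\min P$ and $n=1-\max P$. Each component of a level set is itself a complier group. Splitting every level set into its components therefore gives a decomposition with $a=\min P$ and $n=1-\max P-\Pi^+$. The mixtures of these two with $n\ge0$ attain every value claimed. The case of $p_{a.t.}$ is symmetric.

(b) The bounds follow from Lemma 1. Under Assumption 3, (5) shows that every decomposition of $P$ defines a group distribution. Lemma 1 then gives sharpness. □

### F.5 Proof of the Corollary to Theorem 2

Take a decomposition $\mu$ of $P$ with mass $\kappa(P)$. Since $\operatorname{Cov}(P(Z_i),h(Z_i))=\operatorname{Cov}(D_i,h(Z_i))$, we have $\sum_g\mu_g\omega_g(h)=1$. Hence $\min_g\omega_g(h)\le1/\kappa(P)$.

Conversely, let $T$ attain $\kappa(P)$. Let $h(z)\Pr(Z_i=z)$ equal the number of arcs of $T$ entering $z$ minus the number leaving $z$. Then $E[h(Z_i)]=0$, and $\operatorname{Cov}(f(Z_i),h(Z_i))=\sum_{(w,z)\in T}\{f(z)-f(w)\}$ for every function $f$. So $\rho_h$ has the stated form, and $\omega_g(h)=\nabla1_g(T)/\kappa(P)\ge1/\kappa(P)$. □

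### F.6 Proof of Theorem 3

By (1), $\mu^+_g=p_g(\Delta_g-L)$ is a decomposition of $f^+$, and $\mu^-_g=p_g(U-\Delta_g)$ is a decomposition of $f^-$. Both functions are therefore monotone, and

$$BLATE=\frac{U|\mu^+|+L|\mu^-|}{|\mu^+|+|\mu^-|}.\tag{6}$$

By Lemma 1, $(|\mu^+|,|\mu^-|)$ lies in the rectangle $[\operatorname{osc}(f^+),\kappa(f^+)]\times[\operatorname{osc}(f^-),\kappa(f^-)]$. On this rectangle the denominator of (6) is at least $(U-L)\operatorname{osc}(P)>0$, because $f^++f^-=(U-L)P$. The ratio is continuous, nondecreasing in $|\mu^+|$ and nonincreasing in $|\mu^-|$. Its range is thus the interval (2).

For sharpness, take any point of the rectangle, and use Lemma 1 to choose decompositions $\mu^\pm$ of $f^\pm$ with those masses. Then $(\mu^++\mu^-)/(U-L)$ is a decomposition of $P$. By (5) and Assumption 3, it defines a group distribution.

Within each complier group $g$, give effect $U$ to a mass $\mu^+_g/(U-L)$ and effect $L$ to the remaining mass $\mu^-_g/(U-L)$. Give effect $L$ to always-takers and never-takers. Let $Y_i(0)$ be a common constant, and draw $Z_i$ independently.

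Up to an additive constant, the reduced form of this population is $(Uf^++Lf^-)/(U-L)=R$. The value of $Y_i(0)$ can be chosen to match $R$ exactly. The BLATE of this population is (6). □

### F.7 Proof of Theorem 4

Take any population consistent with the data, and fix an enumeration of $\mathcal Z$. Assign unit $i$ the class $\sigma_i=(s,d)$, where $d=D_i(z^\circ)$ and $s$ is the first point with $D_i(s)\ne d$. Set $s=z^\circ$ if there is no such point.

Let $m_\sigma$ be the sub-distribution of $(Y_i(0),Y_i(1))$ on the event $\{\sigma_i=\sigma\}$. Let $q_{\sigma,z}$ be its sub-distribution on $\{\sigma_i=\sigma,D_i(z)=1\}$. These measures satisfy constraints 1–3, and the compliers are exactly the units with $s\ne z^\circ$.

Conversely, take a solution of the constraints. Constraint 3 with $B=\mathbb R$ shows that the $m_\sigma$ have total mass one. Draw $(\sigma_i,Y_i(0),Y_i(1))$ from them. Independently, draw $Z_i$ from its observed law and $V_i$ uniformly on $(0,1)$. Set

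$$D_i(z)=1\left(V_i\le\frac{dq_{\sigma_i,z}}{dm_{\sigma_i}}\big(Y_i(0),Y_i(1)\big)\right).$$

By constraint 1 the densities exist, and almost surely they lie in $[0,1]$ and are monotone in $z$. Hence PM holds. By constraint 2, a unit is a complier exactly when $s\ne z^\circ$. By constraint 3, the population reproduces the data.

With $M$ outcome values, the constraints define a polytope in $2N(N+1)M^2$ variables, and there are at most $N^2$ arcs. On this polytope the BLATE is a ratio of linear functions, with denominator at least $\operatorname{osc}(P)>0$. Its range is therefore a closed interval. The transformation of Charnes and Cooper (1962) turns each endpoint into a linear program with one more variable. □

### F.8 Proof of Theorem 5

We reduce from the NP-hard problem of finding the size $C^*$ of a maximum cut in a simple graph with $n\ge2$ vertices (Garey et al. 1976).

Give each vertex $v$ a codeword $b_v\in\{0,1\}^m$, with $m=3\lceil\log_2n\rceil$, by writing a distinct binary label three times. Distinct codewords differ in at least three places. Use $J=2m+3$ independent fair instruments, written $z=(z_1,z_2,x,x',t)$ with $x,x'\in\{0,1\}^m$. Then $N=O(n^6)$. Let $A_v$ consist of:

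- the points $(0,1,b_v,x',0)$, for all $x'$ except the codewords of vertices that are distinct from $v$ and not adjacent to it;
- the points $(1,0,x,b_v,0)$, for all $x$;
- the point $(1,1,b_v,b_v,0)$.

Deleting codewords does not disconnect $\{0,1\}^m$. A simple path through a deleted codeword can be rerouted through the opposite corner of the square formed with its two neighbors on the path, and none of those three points is a codeword. The first two pieces of $A_v$ are therefore connected, and the third links them. Points of different sets $A_v$ differ in at least two coordinates.

Set $P=1$ where $t=1$, $P=1/2$ on the sets $A_v$, and $P=0$ elsewhere. Given $Z_i$ and $D_i$, let $Y_i=0$ if $D_i=0$, and let $Y_i$ be a fair coin if $D_i=1$.

These data force $Y_i(0)=0$ and force $Y_i(1)$ to be a fair coin. Every unit is a complier, so the BLATE is $1/2$. PM requires exactly that $D_i(\cdot)$ take a constant value $\xi_v$ on each $A_v$. The only remaining restriction from the data is that $E[\xi_v|Y_i(1)=y]=1/2$ for all $v$ and $y$.

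Now consider the $\{1,2\}$-faces, indexed by $(x,x',t)$. Treatment is constant on those with $t=1$. When $t=0$, no unit is treated at $(0,0,x,x',0)$. Treatment therefore varies on such a face exactly when it meets some $A_v$ with $\xi_v=1$.

Let $H>0$ be the number of faces that meet at least one $A_v$. No face meets three of these sets. A face meets two of them exactly when $(x,x')=(b_v,b_{v'})$ for adjacent vertices $v,v'$, so each edge of the graph accounts for two such faces. Conditional on $Y_i(1)=y$,

$$\Pr(\xi_v=1\text{ or }\xi_{v'}=1)=\tfrac12+\tfrac12\Pr(\xi_v\ne\xi_{v'}).$$

The conditional expected number of faces on which treatment varies is thus $H/2+C_y$, where $C_y$ is the conditional expected size of the cut defined by $\xi$. All faces are equally likely, so (3) gives

$$SLATE_{\{1,2\}}=\frac{H/2+C_1}{H+C_0+C_1}.$$

We have $0\le C_y\le C^*$. The value $0$ is attained by setting every $\xi_v$ equal to one fair coin. The value $C^*$ is attained by taking a maximum cut and labeling its two sides at random. These choices can be made separately for $y=0$ and $y=1$. The upper endpoint of the identified set is therefore $(H/2+C^*)/(H+C^*)$. This is strictly increasing in $C^*$, and $H$ is computable in polynomial time, so the endpoint determines $C^*$. □
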